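# The Condition Number a ReLU Echo State Network Needs to Approximate a Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart, Olding, Cox, Isupova and Dawes give a convergence guarantee for online learning with a ReLU Echo State Network (ESN). It requires the discount factor to be below $1/\kappa$, where $\kappa$ is the condition number of the reservoir autocorrelation matrix. We ask how small $\kappa$ can be when the size and weights of the reservoir are chosen freely for a given target.

For bounded stationary inputs in which one linear coordinate has a bounded transition density, we determine within a factor of 12 the least $\kappa$ compatible with arbitrarily accurate approximation. It is governed by a difference-of-convex norm in the most recent input. For i.i.d. inputs uniform on $[-1,1]^d$, and targets with $s$ square-integrable derivatives in that input, the worst-case error under $\kappa\le K$ has exact order $K^{-s/(d+3)}$, however long the memory. The same norm bounds from below the running time of temporal difference learning started from zero with small steps. For a market maker with uniform order flow and a purely quadratic value function, the infimal condition number is exactly 4, so the guarantee is compatible with arbitrary accuracy for discount factors below $1/4$ and not for those above.

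*Keywords:* Reservoir Computing, Reinforcement Learning, Eigenvalue Spread, Lower Bounds

## 1. Introduction

An Echo State Network (ESN) [2] turns a series of inputs $z_k\in\mathbb R^d$ into a series of reservoir states
$$x_k=\sigma(\boldsymbol Ax_{k-1}+\boldsymbol Cz_k+\boldsymbol\zeta)\in\mathbb R^n,$$
and only a linear readout $W^\top x_k$ is trained. Throughout this paper $\sigma(t)=\max(0,t)$, applied to each component. Large ESNs of this kind are universal approximators [3], and Hart et al. [1] propose using them to learn value functions in non-Markovian control problems.

Their result on online learning [1, Lemma 3.7] concerns the ODE associated with a temporal difference update. It gives exponential convergence provided that
$$\tau<1/\kappa. \tag{1}$$
Here $\tau$ is the Lipschitz constant of the Bellman operator, which for a fixed policy is the discount factor $\gamma$, and $\kappa$ is the condition number of $\mathbb E[x_kx_k^\top]$. The authors describe (1) as restrictive, but do not determine whether an accurate reservoir can satisfy it. The quantity $\kappa$ is also of older interest. Under the name *eigenvalue spread*, it is a known obstacle to training readouts by stochastic gradient methods, and reducing it is a goal of reservoir design [4, 5].

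Our first result (Theorem 3.4) determines, within a factor of 12, the least condition number at which a given target can be approximated arbitrarily well. It assumes bounded stationary inputs with one continuously randomised coordinate. The lower bound holds for all sizes and weights. The upper bound comes from a construction in which rare, large spikes reshape the autocorrelation matrix and cancel in the readout. The construction also shows that memory costs nothing: one sequence of ESNs with $\kappa\to1$ approximates every square-integrable functional of the strict past.

Condition (1) is only sufficient, and on-policy temporal difference learning on Markov chains is known to converge without it [6]. Our second result (Theorem 3.6) shows that dropping (1) does not remove the obstruction. Started from zero with small non-increasing steps, the algorithm builds up the relevant norm of its readout no faster than the root of the sum of squared rewards.

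We then work out two examples with i.i.d. uniform inputs. Oscillatory rewards give the sharp trade-off $K^{-s/(d+3)}$ between accuracy and a bound $K$ on the condition number (Theorem 4.2). A market making problem with a purely quadratic value function gives an exact threshold, $\kappa=4$ (Theorem 5.3).

The closest earlier work concerns shallow feedforward networks. Zhang et al. [7] analyse the spectrum of the ReLU Gram kernel and the slow learning of high frequencies. Liu, Mao and Xu [8] prove $\kappa\asymp n^{(d+3)/d}$ for $n$ antipodally quasi-uniform ReLU neurons on a $d$-sphere. The exponent $d+3$ is therefore familiar. Bounds in terms of the width cannot answer our question, since we show that recurrent networks can have unbounded width with $\kappa\to1$. Our bounds depend on the target instead.

Several tools are borrowed. Comparing a combination of non-negative functions with its unsigned version is the idea behind the non-existence of non-negative unconditional bases [9]. The use of the Laplacian and hyperplane integrals in Lemma 4.1 follows [10], and the pathwise argument in Theorem 3.6 is in the spirit of [12].

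Section 2 fixes definitions and Section 3 proves the general results. Sections 4 and 5 treat the two examples, and Section 6 concludes.

## 2. Background

Let $\boldsymbol Z$ be a bounded stationary $\mathbb R^d$-valued process with law $\mu$. We write $L^2$ for the square-integrable functionals of $(\dots,z_{-1},z_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. On vectors and matrices, $\|\cdot\|$ is the 2-norm. The *strict past* is $(\dots,z_{-2},z_{-1})$. With $T$ the time shift, $fT^{-1}$ is the functional $f$ delayed by one step.

**Definition 2.1.** (Reservoir functional) By an ESN we mean weights $\boldsymbol A,\boldsymbol C,\boldsymbol\zeta$ of any finite size $n$, together with $H\in(L^2)^n$ satisfying
$$H=\sigma(\boldsymbol AHT^{-1}+\boldsymbol Cz_0+\boldsymbol\zeta). \tag{2}$$
Its autocorrelation matrix is $\Sigma=\mathbb E_\mu[HH^\top]$. We set $\kappa(H)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, which is infinite if $\Sigma$ is singular.

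Thus $H$ is the state just after $z_0$ has been read. Our lower bounds cover every such ESN. The ESNs we construct are *acyclic*, meaning that $\boldsymbol A$ is strictly triangular in some ordering of the neurons, so they have the echo state property.

**Remark 2.2.** The online algorithm of [1] uses the random reservoirs of [3], described in [1, Procedure 1]. Their state is $(\sigma(\bar x),\sigma(-\bar x))$, where $\bar x$ consists of $D$ stored input coordinates and $N$ further affine functions of them. If $N\ge2$, the entries of $\bar x=\sigma(\bar x)-\sigma(-\bar x)$ are linearly dependent, so $\kappa=\infty$. Other reservoirs are needed for (1) to hold.

**Definition 2.3.** (Critical condition number) For $K\ge1$ let $\mathcal E_K$ be the set of all readouts $W^\top H$ of all ESNs with $\kappa(H)\le K$. For $V\in L^2$ put
$$\operatorname{err}_K(V)=\inf_{f\in\mathcal E_K}\|V-f\|,\qquad \kappa^*(V)=\inf\{K:\operatorname{err}_K(V)=0\}.$$

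The targets we have in mind are value functionals $V=\mathbb E_\mu[\sum_{k\ge0}\gamma^k\mathcal RT^k\mid z_j,\ j\le0]$ of a reward $\mathcal R\in L^2$. If $\gamma<1/\kappa^*(V)$, then ESNs satisfying (1) approximate $V$ arbitrarily well. If $\gamma>1/\kappa^*(V)$, their errors share a positive lower bound.

**Definition 2.4.** (Ramp norm) A *ramp* is an element of $L^2$ of the form $\sigma(c^\top z_0+b)$, where $c\in\mathbb R^d$ and $b$ is any measurable function of the strict past. Let $\mathcal K$ be the closure in $L^2$ of the finite sums of ramps. Define
$$\|V\|_{\mathcal K}=\inf\{\|g+h\|:\ V=g-h,\ g,h\in\mathcal K\},\qquad \rho(V)=\|V\|_{\mathcal K}/\|V\|\quad(V\neq0),$$
with $\inf\emptyset=\infty$.

Ramps are non-negative and convex in $z_0$, and in particular $\rho\ge1$. The ramp norm is lower semicontinuous on $L^2$. Indeed, if $g_n-h_n\to V$ with $\|g_n+h_n\|$ bounded, then $g_n$ and $h_n$ have weak limits along a subsequence, and these lie in the closed convex cone $\mathcal K$.

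**Definition 2.5.** (Diffuse input) The process $\boldsymbol Z$ is *diffuse* if, for some $a\in\mathbb R^d$, the variable $U_0=a^\top\boldsymbol Z_0$ has a conditional density given $U_{-1}=a^\top\boldsymbol Z_{-1}$ that is bounded by a constant.

This holds, for example, when one input coordinate is an action drawn uniformly from an interval independently of the past. The initial Bee World policy of [1] is of this kind.

We use the density of one-hidden-layer ReLU networks in the continuous functions on a compact set [13]. In Section 4 we also use the following embedding.

**Theorem 2.6.** (Mao, Siegel and Xu [11, Theorem 1]) *Let $F$ have norm at most 1 in the $L^2$-Sobolev space of order $(d+3)/2$ on $\mathbb R^d$. On the unit ball, $F$ lies in $C_d$ times the $L^2$-closed symmetric convex hull of the functions $\sigma(c^\top y+b)$ with $\|c\|=1$ and $|b|\le1$. The constant $C_d$ depends only on $d$.*

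## 3. Conditioning results for ESNs

However elaborate a reservoir is, the newest input passes through only one ReLU before it reaches the readout. This gives the following estimate.

**Lemma 3.1.** *Every ESN satisfies $\|W^\top H\|_{\mathcal K}\le\sqrt{\lambda_{\max}(\Sigma)}\,\|W\|$. Consequently $\|f\|_{\mathcal K}\le\sqrt K\|f\|$ for all $f$ in the closure of $\mathcal E_K$.*

*Proof.* By (2), each $H_i$ is a ramp. Let $W^\pm$ be the positive and negative parts of $W$, and $|W|=W^++W^-$. Take $g=(W^+)^\top H$ and $h=(W^-)^\top H$. Then
$$\|g+h\|^2=|W|^\top\Sigma|W|\le\lambda_{\max}\|W\|^2.$$
The second claim follows from $\lambda_{\min}\|W\|^2\le\|W^\top H\|^2$ and lower semicontinuity. ∎

We will show that, up to a constant factor, this is the only obstruction.

### 3.1. Shaping the autocorrelation matrix

The construction needs neurons that fire rarely and almost independently.

**Lemma 3.2.** *Let $\boldsymbol Z$ be diffuse and $L\in\mathbb N$. There is a sequence of $L$-tuples $(S_1,\dots,S_L)$ of unit-norm functionals, each a positive multiple of some $\sigma(U_0-\theta)$, along which*
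$$\langle S_l,1\rangle\to0,\qquad\langle S_l,S_{l'}\rangle\to0\ \ (l\ne l'),\qquad\langle S_l,S_{l'}T^{-1}\rangle\to0\ \ (\text{all }l,l').$$

*Proof.* Let $u^*$ be the essential supremum of $U_0$, and let $D$ bound the conditional density. For $\theta<u^*$ let $S^\theta$ be $\sigma(U_0-\theta)$ divided by its norm. Then $|\langle S^\theta,f\rangle|\le\|f1_{\{U_0>\theta\}}\|$. For fixed $f$ this tends to zero as $\theta\uparrow u^*$. If $f$ is a function of $U_{-1}$, it is at most $\sqrt{D(u^*-\theta)}\,\|f\|$. Now choose the $L$ thresholds in turn, each sufficiently close to $u^*$. ∎

We call these functionals *spikes*. The next result says that we may add any matrix $PP^\top$, with $P$ entrywise non-negative, to the Gram matrix of a family of ramps. The neurons that compute the dependence on the past do not affect the condition number.

**Proposition 3.3.** *Let $\boldsymbol Z$ be diffuse. Let $y_1,\dots,y_m$ be ramps, possibly zero, with Gram matrix $G$. Let $P$ be an $m\times L$ matrix with non-negative entries, and suppose that $M=G+PP^\top$ is invertible, with condition number $\kappa_M$. For every $\epsilon>0$ there is an acyclic ESN with $\kappa(H)\le\kappa_M+\epsilon$ and*
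$$\Big\|\sum_{i=1}^mw_i(H_i-y_i)\Big\|\le\epsilon\|w\|\quad\text{whenever }P^\top w=0 .$$

*Proof.* **Step 1: a network for the ramps.** It suffices to prove the statement after an arbitrarily small $L^2$ perturbation of the ramps $y_i=\sigma(c_i^\top z_0+b_i)$. Since $z_0$ is bounded, truncation lets us assume that $b_i$ is bounded. We approximate $b_i$ in $L^2$ by a continuous function of a finite window $z_{-1},\dots,z_{-T_0}$. By [13], we may then assume that $b_i$ is a one-hidden-layer ReLU network in this window.

Build an acyclic ESN $H^0$, with weights $\boldsymbol A^0,\boldsymbol C^0,\boldsymbol\zeta^0$, from three groups of neurons.

1. Delay neurons store the coordinates of $z_0,\dots,z_{1-T_0}$, shifted by a constant to make them non-negative.
2. Hidden neurons evaluate the hidden units of the $b_i$ on $z_0,\dots,z_{1-T_0}$, using the input and the previous delay states.
3. Output neurons $1,\dots,m$ compute $H_i^0=y_i$ from the input and the previous hidden states.

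Every component of $H^0$ is bounded, and the output neurons feed no other neuron. Call the first two groups *auxiliary*.

**Step 2: adding spikes.** Fix $\Lambda>0$ and put $\Gamma=\Lambda\max_{i,j}|\boldsymbol A^0_{ij}|$. Apply Lemma 3.2 to obtain a single family of spikes consisting of $S_1,\dots,S_L$, one spike $S'_j$ for each auxiliary neuron $j$, and one more, $S'_0$. Add one neuron computing each spike, and an inhibitory neuron
$$J=\Big(\Lambda S'_0+\sum_{j\text{ aux}}S'_j\Big)T^{-1}.$$
To the pre-activation of each original neuron $i$ add $\xi_i-\Gamma JT^{-1}$, where
$$\xi_i=\sum_lP_{il}S_lT^{-1}\quad(i\le m),\qquad \xi_j=\Lambda S'_jT^{-1}\quad(j\text{ auxiliary}).$$
The result is again an acyclic ESN, which we call $H$. We claim that, along the sequence of Lemma 3.2, every original neuron satisfies
$$H_i=H_i^0+\xi_i+o(1)\quad\text{in }L^2. \tag{3}$$

Suppose inductively that (3) holds for the original neurons feeding $i$, all of which are auxiliary. Up to $o(1)$, the pre-activation of $i$ is the sum of the three terms
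$$(\boldsymbol A^0H^0T^{-1}+\boldsymbol C^0z_0+\boldsymbol\zeta^0)_i,\qquad \xi_i,\qquad \Big(\sum_{j\text{ aux}}(\Lambda\boldsymbol A^0_{ij}-\Gamma)S'_j-\Gamma\Lambda S'_0\Big)T^{-2}.$$
The first is fixed and bounded, the second is non-negative, and the third is non-positive. By Lemma 3.2 and stationarity, the pairwise inner products of their absolute values tend to zero. For real $p,q$ we have
$$|\sigma(p+q)-\sigma(p)-\sigma(q)|^2\le|p||q|.$$
Since $\sigma$ is also 1-Lipschitz, we may apply it to the three terms separately at a cost $o(1)$. The results are $H_i^0$, $\xi_i$ and $0$, which proves (3).

**Step 3: rescaling.** Let $\lambda=\lambda_{\min}(M)$. Multiply the auxiliary neurons and $J$ by $\sqrt\lambda/\Lambda$, and the spike neurons by $\sqrt\lambda$. Because $\sigma$ is positively homogeneous, this gives another acyclic ESN.

In the limit, the spikes and their one-step delays are orthonormal and are orthogonal to the components of $H^0$. By (3), the autocorrelation matrix therefore converges to
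$$\begin{pmatrix}M&0\\0&\lambda I\end{pmatrix}+O(1/\Lambda).$$
The displayed matrix has condition number $\kappa_M$. Moreover $\sum_{i\le m}w_i\xi_i=0$ whenever $P^\top w=0$. Choose $\Lambda$ large, and then go far enough along the sequence. ∎

### 3.2. The critical condition number

It remains to choose $P$ so that the spikes cancel in the desired readout and fill in all the other directions.

**Theorem 3.4.** *Let $\boldsymbol Z$ be bounded, stationary and diffuse. Every non-zero $V\in L^2$ satisfies*
$$\rho(V)^2\ \le\ \kappa^*(V)\ \le\ 6\rho(V)\big(\rho(V)+1\big)\ \le\ 12\rho(V)^2 .$$
*In particular $\kappa^*(V)$ is finite if and only if $V\in\mathcal K-\mathcal K$. If $V\in\mathcal K$, then $\kappa^*(V)\le4$.*

*Proof.* The first inequality is Lemma 3.1, and the last holds because $\rho\ge1$. For the middle one, consider finitely many non-zero ramps $p_i$, indexed by a disjoint union $I_+\cup I_-$, and put
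$$v=\sum_{I_+}p_i-\sum_{I_-}p_i,\qquad u=\sum_ip_i.$$
By approximation it suffices to show, when $v\ne0$, that $\kappa^*(v)\le6(\|u\|^2+\|u\|\|v\|)/\|v\|^2$.

Set $q_i=\langle p_i,u\rangle>0$. The sums of the $q_i$ over $I_+$ and $I_-$ differ by $\langle v,u\rangle$. If this is non-zero, adjoin to the lighter side a zero ramp with $q_i=|\langle v,u\rangle|$. Each side now has total $q/2$, where $q=\|u\|^2+|\langle v,u\rangle|$.

Let $y_i=p_i/\sqrt{q_i}$. The Cauchy–Schwarz inequality gives, pointwise,
$$\Big(\sum_iw_iy_i\Big)^2\le u\sum_iw_i^2p_i/q_i .$$
Taking expectations shows that the Gram matrix of the $y_i$ satisfies $0\preceq G\preceq I$.

Define $e_i=\sqrt{q_i/q}$, and $o_i=\pm e_i$ for $i\in I_\pm$. These are unit vectors, and
$$\sum_io_iy_i=v/\sqrt q,\qquad o^\top Go=\eta:=\|v\|^2/q.$$
Let $P$ have one column for each pair $(i,j)\in I_+\times I_-$, with entry $\sqrt2e_j$ in row $i$, entry $\sqrt2e_i$ in row $j$, and zeros elsewhere. Then $P^\top o=0$. Since $\sum_{I_\pm}e_i^2=1/2$, we obtain
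$$M=G+PP^\top=G+I+ee^\top-oo^\top\preceq3I.$$

To bound $M$ from below, put $F=I-G$. Then $0\preceq F\preceq I$ and $\|F^{1/2}o\|^2=1-\eta$. Applying $\|XX^\top\|=\|X^\top X\|$ to $X=(F^{1/2}\ \ o)$ gives
$$\|F+oo^\top\|=\left\|\begin{pmatrix}F&F^{1/2}o\\o^\top F^{1/2}&1\end{pmatrix}\right\|\le1+\sqrt{1-\eta}\le2-\frac\eta2 .$$
Hence $M\succeq2I-(F+oo^\top)\succeq(\eta/2)I$, and $\kappa_M\le6q/\|v\|^2$. Proposition 3.3 with $w=\sqrt q\,o$ gives the required bound.

For the last assertion it suffices to treat $v=u$. Define $q_i,y_i,G,e$ as above but without the balancing ramp, so that $q=\|u\|^2$. Then $G\preceq I$, $\|e\|=1$, $\sum e_iy_i=u/\|u\|$ and $Ge=e$. Now append one zero ramp and take
$$P=\begin{pmatrix}I/\sqrt2\\e^\top\end{pmatrix},\qquad w=\|u\|\begin{pmatrix}e\\-1/\sqrt2\end{pmatrix},\qquad M=\begin{pmatrix}G+I/2&e/\sqrt2\\e^\top/\sqrt2&1\end{pmatrix}.$$
We have $P^\top w=0$, and $w$ reads out $u$. The plane spanned by $(e,0)$ and $(0,1)$ is invariant under $M$. There $M$ has trace $5/2$ and determinant 1, so its eigenvalues are $2$ and $1/2$. The remaining eigenvalues lie in $[1/2,3/2]$. Thus $\kappa_M=4$, and Proposition 3.3 applies. ∎

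If the readout may wait for one time step, the obstruction disappears, and the reservoir need not depend on the target.

**Corollary 3.5.** *For each bounded, stationary, diffuse input there is a sequence of ESNs $H^{(j)}$ with $\kappa(H^{(j)})\to1$, such that $\inf_W\|V-W^\top H^{(j)}\|\to0$ for every $V\in L^2$ depending only on the strict past.*

*Proof.* Take a refining sequence of finite partitions that generates the strict past. The normalised indicators of the non-null cells of the $j$th partition are orthonormal ramps with $c=0$. Apply Proposition 3.3 with $P=0$ and $\epsilon=1/j$, and use martingale convergence. ∎

### 3.3. A lower bound for online learning

For a fixed policy, the sampled form of the online update in [1] is
$$W_{j+1}=W_j+\alpha_j\delta_jx_j,\qquad\delta_j=r_j+\gamma W_j^\top x_{j+1}-W_j^\top x_j, \tag{4}$$
where $x_j=HT^j(z)$ and $r_j=\mathcal RT^j(z)$. The following bound makes no assumption on $\kappa$.

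**Theorem 3.6.** *Consider any ESN with $\|x_j\|\le B$ almost surely. Let $\gamma\in[0,1)$ and $W_0=0$, and let the steps $\alpha_j>0$ be non-increasing with $\alpha_0B^2\le(1-\gamma)/2$. Then, for almost every training trajectory and every $k$,*
$$\|W_k^\top H\|_{\mathcal K}^2\le\sum_{j<k}r_j^2 .$$

*Proof.* Since $\lambda_{\max}(\Sigma)\le B^2$, by Lemma 3.1 it suffices to show $B^2\|W_k\|^2\le\sum_{j<k}r_j^2$. The right side is non-decreasing in $k$, so we may assume that $w:=\|W_k\|=\max_{j\le k}\|W_j\|$.

Put $a=(1-\gamma)/2$, $u_j=W_j^\top x_j$ and $p_j=W_j^\top x_{j+1}$. For any sequence $t$ write $[t]^2=\sum_{j<k}\alpha_jt_j^2$. Summing the increments of $\|W_j\|^2$ and using $\delta+u=r+\gamma p$ gives
$$w^2\le\sum_{j<k}\alpha_j(2\delta_ju_j+a\delta_j^2)=[r+\gamma p]^2-[u]^2-(1-a)[\delta]^2 .$$
The steps are non-increasing and $|u_j|\le Bw$ for $j\le k$, so
$$\sum_{j<k}\alpha_ju_{j+1}^2\le[u]^2+aw^2=:X^2.$$
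Also $|p_j-u_{j+1}|\le a|\delta_j|$, and hence $[p]\le X+a[\delta]$. Therefore
$$(1-a)w^2+X^2+(1-a)[\delta]^2\le\big([r]+\gamma X+\gamma a[\delta]\big)^2\le\frac{[r]^2}{1-\gamma}+X^2+\frac{\gamma a^2}{1-\gamma}[\delta]^2 .$$
The last step is the Cauchy–Schwarz inequality against the unit vector $(\sqrt{1-\gamma},\gamma,\sqrt{\gamma(1-\gamma)})$. As $\gamma a^2/(1-\gamma)\le1/2\le1-a$, we conclude that
$$w^2\le\frac{2[r]^2}{1-\gamma}\le B^{-2}\sum_{j<k}r_j^2.\qquad∎$$

## 4. Oscillatory rewards

From now on the inputs are i.i.d. uniform on $Q=[-1,1]^d$, so they are diffuse. For an integer $s\ge1$, put
$$\|V\|_s^2=\sum_{|\alpha|\le s}\|\partial^\alpha_{z_0}V\|^2,$$
with weak derivatives taken in $z_0$ only. This norm requires neither regularity in the past nor fading memory. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$ and $s$.

We first construct rewards that are almost orthogonal to every functional of moderate ramp norm.

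**Lemma 4.1.** *For all sufficiently large $\omega$ there is a smooth function $V_\omega$ of $z_0$, with mean zero, $\|V_\omega\|=1$ and $\|V_\omega\|_s\lesssim\omega^s$, such that*
$$|\langle V_\omega,f\rangle|\lesssim\omega^{-(d+3)/2}\|f\|_{\mathcal K}\qquad(f\in L^2).$$

*Proof.* Fix a non-zero smooth real function $\chi$ supported in $\{\|y\|<1/2\}$, and let $\psi(y)=\chi(y)\cos(\omega\|y\|^2)$. Then
$$\Delta\psi=-4\omega^2\|y\|^2\chi(y)\cos(\omega\|y\|^2)+O(\omega).$$
By the Riemann–Lebesgue lemma, $\|\Delta\psi\|\asymp\omega^2$ for large $\omega$. So $V_\omega=\Delta\psi/\|\Delta\psi\|$ has the first three properties.

Let $c\ne0$ and $b\in\mathbb R$, and let $\Pi$ be the hyperplane $c^\top y+b=0$. Integration by parts gives
$$\int_Q\Delta\psi(y)\,\sigma(c^\top y+b)\,dy=\|c\|\int_\Pi\psi .$$
In suitable orthonormal coordinates $y'$ on $\Pi$ we have $\|y\|^2=\text{const}+\|y'\|^2$. The Fourier transform of $e^{i\omega\|y'\|^2}$ has constant modulus $(\pi/\omega)^{(d-1)/2}$. The Fourier transforms of the restrictions $\chi|_\Pi$ are bounded in $L^1$, uniformly in $\Pi$. By Parseval's identity, $|\int_\Pi\psi|\lesssim\omega^{-(d-1)/2}$. For $d=1$ the integral is a point value and the bound is immediate.

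The integral over $\Pi$ vanishes unless $|b|\le\|c\|/2$, and in that case $\int_Q\sigma(c^\top y+b)\,dy\gtrsim\|c\|$. Ramps with $c=0$ are orthogonal to $\Delta\psi$. Conditioning on the strict past, we obtain
$$|\langle V_\omega,g\rangle|\lesssim\omega^{-(d+3)/2}\langle1,g\rangle$$
for every ramp $g$, and hence for every $g\in\mathcal K$. Apply this to both parts of $f=g-h$ and use $\langle1,g+h\rangle\le\|g+h\|$. ∎

Since $V_\omega$ has mean zero and the inputs are independent, it is the value functional of the reward $\mathcal R=V_\omega$ for every $\gamma$. Under the assumptions of Theorem 3.6, the lemma gives
$$\mathbb E\,\|W_k^\top H-V_\omega\|\ge1-\mathbb E\,\langle W_k^\top H,V_\omega\rangle\ge1-O\big(\sqrt k\,\omega^{-(d+3)/2}\big),$$
where the expectation is over training trajectories. So (4) needs at least of order $\omega^{d+3}$ steps to halve its initial error, even on a reservoir designed for this reward.

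The same rewards determine the trade-off between conditioning and accuracy.

**Theorem 4.2.** *For i.i.d. uniform inputs on $[-1,1]^d$, integers $s\ge1$ and all $K\ge1$,*
$$\sup_{\|V\|_s\le1}\operatorname{err}_K(V)\asymp K^{-s/(d+3)} .$$

*Proof.* For the lower bound, take $\omega$ to be a large constant multiple of $K^{1/(d+3)}$. Lemmas 3.1 and 4.1 give $|\langle V_\omega,f\rangle|\le\|f\|/2$ for $f\in\mathcal E_K$. Hence
$$\|V_\omega-f\|^2\ge1-\|f\|+\|f\|^2\ge3/4.$$
The set $\mathcal E_K$ is closed under scalar multiplication, so $V_\omega/\|V_\omega\|_s$ has error $\gtrsim\omega^{-s}$.

For the upper bound, fix a linear extension operator from $Q$ to $\mathbb R^d$ that is bounded on the Sobolev spaces of orders $0$ and $s$ [14, Chapter VI]. For $\omega\ge1$, let $L_\omega v$ be obtained by extending $v$, discarding frequencies of norm above $\omega$, and restricting to $Q$. Apply $L_\omega$ to $V$ in the variable $z_0$. We claim that
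$$\|V-L_\omega V\|\le C_1\omega^{-s}\|V\|_s,\qquad\|L_\omega V\|_{\mathcal K}\lesssim\omega^{(d+3)/2}\|V\|. \tag{5}$$

The first estimate follows from Plancherel's theorem. If $V$ depends only on $z_0$, the second follows from Plancherel's theorem and Theorem 2.6, dilated to a ball containing $Q$. By weak compactness, the decomposition $g-h$ can then be taken to depend only on $z_0$.

Next let $V=\sum_j1_{E_j}v_j(z_0)$, for finitely many disjoint events $E_j$ of the strict past. Multiplication by $1_{E_j}$ preserves ramps, since we may make $b$ very negative outside $E_j$, and so it preserves $\mathcal K$. If $L_\omega v_j=g_j-h_j$, then
$$\Big\|\sum_j1_{E_j}(g_j+h_j)\Big\|^2=\sum_j\mu(E_j)\|g_j+h_j\|^2\lesssim\omega^{d+3}\|V\|^2.$$
Such $V$ are dense in $L^2$, so lower semicontinuity proves (5).

Now let $\|V\|_s\le1$. If $\|V\|\le2C_1\omega^{-s}$, use the zero readout. Otherwise $\|L_\omega V\|\ge\|V\|/2$, and (5) with Theorem 3.4 gives $\kappa^*(L_\omega V)\le C_2\omega^{d+3}$. Choosing $C_2\omega^{d+3}=K/2$ yields $\operatorname{err}_K(V)\le2C_1\omega^{-s}$ in both cases. For $K<2C_2$, the bound $\operatorname{err}_K(V)\le1$ suffices. ∎

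In this setting, then, ESNs satisfying (1) have a worst-case error of exact order $\gamma^{s/(d+3)}$ for $0<\gamma<1$, however many neurons they have.

## 5. Application to market making

### 5.1. A quadratic value function

Take the discrete market making model of [1, Section 5.2], with bounded order flow in place of Gaussian order flow. The inventory evolves as $Y_{k+1}=Y_k+\pi_k+N_k$, with $N_k$ i.i.d. uniform on $[-1,1]$. The profit per step is $r-\alpha\pi_k^2-\beta Y_k^2$, where $\alpha,\beta>0$.

Suppose the market maker closes the position at every step, so that $\pi_k=-Y_k$. The inputs $z_k=Y_k$ are then i.i.d. uniform, and
$$V(z)=-(\alpha+\beta)z_0^2+\frac{r-\gamma(\alpha+\beta)/3}{1-\gamma}.$$
We choose the baseline $r=\gamma(\alpha+\beta)/3$, at which an empty inventory has value zero. On $[-1,1]$,
$$z_0^2=2\int_0^1\big(\sigma(z_0-b)+\sigma(-z_0-b)\big)\,db.$$
Hence $-V\in\mathcal K$ and $\rho(V)=1$, so Theorem 3.4 gives $1\le\kappa^*(V)\le4$.

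### 5.2. The exact threshold

A smooth convex function must be assembled from many ramps that are active together. We show that this overlap forces the upper value 4. The first lemma limits the overlap in a well-conditioned reservoir.

**Lemma 5.1.** *Let $\kappa(H)\le K$, $f=W^\top H$, $p_i=W_i^+H_i$ and $g=\sum_ip_i$. Then*
$$\mathbb E_\mu\Big[g^2-\sum_ip_i^2\Big]\le\frac K4\|f\|^2 .$$

*Proof.* Rescale $H$ and $W$ so that $\lambda_{\min}(\Sigma)=1$. Then $[w]^2=w^\top(\Sigma-I)w$ defines a seminorm, with $[w]^2\le(K-1)\|w\|^2$. Since $\Sigma_{ii}\ge1$, the expectation is at most $[W^+]^2$. From $2W^+=|W|+W$ and the Cauchy–Schwarz inequality,
$$2[W^+]\le\sqrt{K-1}\,\|W\|+[W]\le\sqrt K\sqrt{\|W\|^2+[W]^2}=\sqrt K\|f\|.\qquad∎$$

The second lemma shows that overlap cannot be avoided, even with the help of negative weights.

**Lemma 5.2.** *Let $\nu$ be a symmetric probability measure on $(-L,L)$, equivalent to Lebesgue measure. Let $v\ge0$ be convex and $C^1$, with $v(0)=0$. Let $g_n=\sum_ip_{n,i}$ be finite sums of functions $\sigma(ct+b)$, and let $h_n\ge0$ be convex. If $g_n-h_n\to v$ almost everywhere and $B=\sup_n\int g_n\,d\nu<\infty$, then*
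$$\liminf_n\int\Big(g_n^2-\sum_ip_{n,i}^2\Big)d\nu\ge\int v^2\,d\nu .$$

*Proof.* Pass to a subsequence attaining the lower limit. A non-negative convex function $p$ is at least $p(t)$ on one side of $t$. Therefore $p(t)\le C_t\int p\,d\nu$, where $C_t=1/\nu((|t|,L))$.

Order the $p_{n,i}$ by decreasing integral, padding with zeros. Then $g_n(t)\le C_tB$ and $p_{n,i}(t)\le C_tB/i$. By compactness of locally bounded families of convex functions and a diagonal argument, we may assume that $g_n\to g$ and $p_{n,i}\to p_i$ locally uniformly. Put $p=\sum_ip_i\le g$. Dominated convergence for series gives, pointwise,
$$g_n^2-\sum_ip_{n,i}^2\ \longrightarrow\ g^2-\sum_ip_i^2\ \ge\ g^2-p^2 . \tag{6}$$

The function $h=g-v$ is continuous and is the almost everywhere limit of $h_n$, so it is non-negative and convex. The function $g-p=\lim_N\lim_n\sum_{i>N}p_{n,i}$ is also non-negative and convex. Each distributional derivative $p_{n,i}''$ is a multiple of a point mass, and hence so is each $p_i''$. Thus $p''=\sum_ip_i''$ is purely atomic, whereas $v''$ has no atoms.

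Consider
$$\phi=h-p=(g-p)-v .$$
The first expression shows that the non-atomic part of $\phi''$ is non-negative. The second shows the same for the atomic part. So $\phi$ is convex, and
$$\phi(t)+\phi(-t)\ge2\phi(0)=2(g-p)(0)\ge0 . \tag{7}$$

Since $g-p=v+\phi\ge0$ and $g+p=v+h+p\ge v+|\phi|$, we have
$$g^2-p^2\ge(v+\phi)(v+|\phi|)\ge v^2+\phi|\phi| .$$
By (7), the values of $\phi|\phi|$ at $t$ and $-t$ have a non-negative sum. Symmetry of $\nu$ gives $\int(g^2-p^2)\,d\nu\ge\int v^2\,d\nu$. Fatou's lemma applied to (6) completes the proof. ∎

**Theorem 5.3.** *Let the inputs be i.i.d. uniform on $[-1,1]^d$, and let $V\in\mathcal K$ be non-zero. Suppose that, for almost every strict past, $z_0\mapsto V$ is non-negative, convex and $C^1$, and vanishes at $z_0=0$. Then*
$$\kappa^*(V)=\kappa^*(-V)=4 .$$

*Proof.* The sign is immaterial, and Theorem 3.4 gives the upper bound. Suppose that $f_n\in\mathcal E_K$ converge to $V$ in $L^2$ and, after passing to a subsequence, almost surely. Split $f_n=g_n-h_n$ according to the signs of the readout weights. Let $O_n=g_n^2-\sum_ip_{n,i}^2\ge0$ as in Lemma 5.1.

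Let $\mathcal G$ be generated by the strict past and the line through $0$ and $z_0$. Given $\mathcal G$, the position $t$ of $z_0$ on that line has density proportional to $|t|^{d-1}$ on a symmetric interval. On this line every neuron has the form $\sigma(ct+b)$. For any $\delta>0$, it follows that almost surely
$$\liminf_n\mathbb E_\mu[O_n+\delta g_n\mid\mathcal G]\ge\mathbb E_\mu[V^2\mid\mathcal G].$$
Indeed, if the left side is finite, then $\mathbb E_\mu[g_n\mid\mathcal G]$ is bounded along a subsequence attaining it, and Lemma 5.2 applies.

The proof of Lemma 3.1 gives $\mathbb E_\mu[g_n]\le\sqrt K\|f_n\|$. By Fatou's lemma and Lemma 5.1,
$$\|V\|^2\le\frac K4\|V\|^2+\delta\sqrt K\,\|V\| .$$
Letting $\delta\to0$ yields $K\ge4$. ∎

For the market maker of Section 5.1, ESNs satisfying (1) therefore approximate the value function arbitrarily well when $\gamma<1/4$. When $\gamma>1/4$, their error is bounded away from zero over all sizes and weights. For comparison, the experiments in [1] use $\gamma=1/2$ and $\gamma=e^{-1}$. The theorem also shows that the factor 12 in Theorem 3.4 cannot be replaced by any number below 4.

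## 6. Conclusions and future work

For bounded, stationary, diffuse inputs, we have determined within an absolute constant how far reservoir design can reduce the condition number of an accurate ReLU ESN. Dependence on the strict past is free, while dependence on the newest input is charged through the ramp norm. For i.i.d. uniform inputs this gives a sharp accuracy trade-off and, for the targets of Theorem 5.3, the exact threshold 4.

The reservoirs in our upper bounds are designed using the input law and, except in Corollary 3.5, the target. We give no bound on their size, and their states occasionally take very large values. They show that the lower bounds on $\kappa$ are tight, but we do not claim that they accelerate the sampled update (4).

Two questions remain. One is whether $\kappa^*(V)\le4\rho(V)^2$ holds for every target. The other is how $\kappa^*$ changes if rare spikes are excluded, for instance by a bound on the kurtosis of each neuron.
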